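# Tail entropies and estimators of local intrinsic dimensionality in the absence of a power law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailey, Houle and Ma expressed several tail entropies and divergences in terms of local intrinsic dimensionality (LID), and derived four LID estimators from these expressions. Their analysis requires the distance distribution to approach a power law, which fails for many fractal and hierarchically clustered distributions. We ask what their estimators measure in that case. For every distribution of pointwise dimension $\alpha$, we prove that the Bregman KL estimator, averaged over logarithmic scales, lies asymptotically between $\alpha/\sqrt2$ and $\alpha$. Its harmonic mean over neighborhood masses lies between $\alpha/2$ and $\alpha$. All four constants are optimal, and the other three estimators admit no constant-factor guarantee. We also show that each of the five limit formulas of Bailey et al. is the equality case of an inequality that does not require LID to exist. In Euclidean space, a non-integer dimension forces a uniform gap in the four entropy inequalities.

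**Keywords:** tail entropy, cumulative entropy, entropy power, local intrinsic dimension, pointwise dimension, Bregman divergence, lacunarity

## 1. Introduction

Estimators of intrinsic dimensionality are usually derived under a model, and then applied to data for which the model cannot be verified. In the LID model [1], the probability $F(w)$ of falling within distance $w$ of a query behaves like a power of $w$ in small neighborhoods. Bailey, Houle and Ma [2] showed that the exponent then determines the limits of four normalized tail entropies and of a cumulative Bregman KL divergence. Among the four estimators that they obtained, the one based on the divergence compared most favorably with maximum likelihood (MLE) on their benchmarks.

A distribution can have a well-defined dimension without having an LID. If the data consists of clusters within clusters, $F$ grows in bursts separated by plateaus. The pointwise dimension $\alpha=\lim_{w\to0}\ln F(w)/\ln w$ may still exist, while the estimates oscillate indefinitely as $w\to0$. The natural response is to average them over scales. For the MLE and the method of moments (MoM), a classical identity shows that this recovers $\alpha$. Does it do so for the estimators of [2], and if not, how large can the error be?

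We answer this question through three groups of results.

- **Estimation.** The scale average of the Bregman KL estimator never exceeds $\alpha$ in the limit, and its exact worst case is $\alpha/\sqrt2$. This follows from a non-asymptotic inequality valid for every distance distribution. For any query among any $N$ distinct points of a metric space, it reads
$$\frac{\ln N}{\sqrt2}\le\int_0^\infty\theta_{\rm KL}(w)\,\frac{dw}{w}\le\ln N,$$
where $\theta_{\rm KL}(w)$ is the estimate at radius $w$, with the query counted as its own neighbor. The three entropy-based estimators can err by an arbitrarily large factor.

- **Maximum entropy.** At a given pointwise dimension, power laws maximize the harmonic mean over scales of each of the four normalized tail entropies. They also minimize a weighted mean of the Bregman KL divergence.

- **Rigidity.** The entropy maximum is attained only by distributions that are close to a power law at almost all scales. In $\mathbb R^n$, a non-integer dimension forces a uniform entropy deficit at almost every query. On standard self-similar fractals of non-integer dimension, the Bregman KL estimator has a strictly negative asymptotic bias.

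## 2. Related Work

The MLE of LID [3, 4] is a form of the Hill estimator, and the MoM estimator appears in [4]. Their bias is usually studied near a power law. For example, Dutta et al. [5] recently computed the leading bias of the MLE for smooth densities on manifolds. Schulte and Rügamer [6] identify pointwise dimension as the target of common nearest neighbor estimators.

The earlier work closest to our question is that of Theiler [7], who showed that Takens' likelihood estimator is sensitive to lacunarity, the persistent oscillation of $F(w)/w^\alpha$. We know of no earlier bounds on the estimators of [2] that hold regardless of lacunarity.

Several ingredients of our proofs are classical. The averaging property of the MLE and MoM is the identity behind the converse half of Karamata's theorem [8, §1.6]. Differentiating a tail entropy with respect to the tail boundary is standard in reliability theory [9]. Our upper bound on the Bregman estimator uses the Riccati argument that compares the growth of solutions of $y''=g^2y$ with the mean of $g$, as in Read [10] and Manning [11]. Our main contribution is the sharp reverse inequality, which depends on the monotonicity of $F$.

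Logarithmic averaging of fractal densities goes back to Bedford and Fisher [12], and Falconer and Springer [13] proved an averaged form of Marstrand's density theorem. Lemma 3 belongs to this family. Its proof combines a standard blow-up with the martingale and shifted-grid techniques associated with local entropy averages [14].

## 3. Local Intrinsic Dimensionality and Pointwise Dimension

A *distance distribution* is a cumulative distribution function $F$ on $[0,\infty)$ with $F(w)>0$ for all $w>0$. Jumps and flat intervals are allowed. The main example is $F_x(w)=\mu(\mathbb B(x,w))$, where $\mathbb B(x,w)$ is a closed ball centered in the support of a probability measure $\mu$.

A dot denotes differentiation in logarithmic scale: $\dot g(w)=wg'(w)$. Identities involving derivatives are understood to hold almost everywhere. For smooth $F$, the LID is the limit of $\mathrm{ID}_F=\dot F/F$ at zero [1].

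**Definition 1 (Pointwise Dimension).** *$F$ has dimension $\alpha$ if $\ln F(w)=(\alpha+o(1))\ln w$ as $w\to0$.*

All dimensions in this paper lie in $(0,\infty)$. If the LID exists, it equals $\alpha$.

**Definition 2 (Scale Average).** *For $0<\varepsilon<1$, let*
$$\langle g\rangle\triangleq\frac1{\ln(1/\varepsilon)}\int_\varepsilon^1g(w)\,\frac{dw}{w}.$$
*Limits of scale averages, and the accompanying $o(1)$ terms, refer to $\varepsilon\to0$.*

If $\Lambda$ is locally absolutely continuous on $(0,1]$, then
$$\Lambda(w)=(\kappa+o(1))\ln w\quad\Longrightarrow\quad\langle\dot\Lambda\rangle\to\kappa.\tag{1}$$

## 4. Tail Entropy and Pointwise Dimension

### 4.1. Definitions of Tail Entropy Variants

Write $F_w(t)=F(t)/F(w)$, and let
$$m_F(w)\triangleq\frac1w\int_0^wF_w(t)\,dt,\qquad I_{F,G}(w)\triangleq-\frac1w\int_0^wF_w(t)\ln G_w(t)\,dt.$$

**Definition 3 ([2]).** *For $q>0$ with $q\ne1$, the normalized cumulative tail entropies, tail entropy powers and Bregman KL divergence are*
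$$\mathrm{ncH}_1\triangleq I_{F,F},\qquad \mathrm{ncH}_q\triangleq\frac{m_F-m_{F^q}}{q-1},$$
$$\mathrm{nHP}_1\triangleq\frac1w\exp\Big(-\int_0^wF_w'\ln F_w'\,dt\Big),\qquad \mathrm{nHP}_q\triangleq\frac1w\Big(\int_0^w(F_w')^q\,dt\Big)^{\frac1{1-q}},$$
$$d_{\rm nKL}\triangleq I_{F,G}-I_{F,F}-m_F+m_G.$$

Whenever an entropy power is used, we assume that $F$ is absolutely continuous on $[0,1]$, that $F(0)=0$, and that the defining integral is finite at $w=1$. Jensen's inequality then gives $0<\mathrm{nHP}_q\le1$ on $(0,1]$. If $q\alpha-q+1>0$, the normalized entropy power of $F(w)=w^\alpha$ is the constant
$$h_q(\alpha)=\Big(\frac{\alpha^q}{q\alpha-q+1}\Big)^{\frac1{1-q}},\qquad h_1(\alpha)=\frac{e^{1-1/\alpha}}{\alpha}.$$

Table 1 summarizes the results of this section. Power laws attain every bound.

**Table 1.** Bounds for $F$ and $G$ of dimensions $\alpha$ and $\beta$. The first two rows include $q=1$.

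| Quantity | Limit under the LID model [2] | Bound without the model |
|---|---|---|
| $\mathrm{ncH}_q$ | $\frac{\alpha}{(\alpha+1)(q\alpha+1)}$ | $\liminf\langle1/\mathrm{ncH}_q\rangle\ge\frac{(\alpha+1)(q\alpha+1)}{\alpha}$ |
| $\mathrm{nHP}_q$ | $h_q(\alpha)$ | $\liminf\langle1/\mathrm{nHP}_q\rangle\ge1/h_q(\alpha)$ |
| $d_{\rm nKL}$ | $\frac{(\alpha-\beta)^2}{(\alpha+1)^2(\beta+1)}$ | $\liminf\langle d_{\rm nKL}/m_F^2\rangle\ge\frac{(\alpha-\beta)^2}{\beta+1}$ |

### 4.2. Technical Preliminaries

Throughout the paper, we use the functions
$$M(w)=\int_0^wF(t)\,dt,\qquad B(w)=\int_0^wF(t)\ln\frac wt\,dt,\qquad a=\frac{wF}{M}=\frac1{m_F},\qquad c=\frac MB.$$
Since $\dot M=wF$ and $\dot B=M$,
$$a=\dot M/M,\qquad c=\dot B/B,\qquad \dot c=c(a-c).\tag{2}$$
We also have
$$\tfrac14\,wF(w/e)\le B(w)\le M(w)\le wF(w).\tag{3}$$
The first inequality follows from $\int_{w/e}^w\ln(w/t)\,dt=(1-2/e)w$. The second holds because $B(w)=\int_0^wM(t)\,dt/t$ and $M(t)/t$ is non-decreasing.

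**Lemma 1.** *If $F$ and $G$ have dimensions $\alpha$ and $\beta$, then*
$$\langle a\rangle\to1+\alpha,\qquad\langle c\rangle\to1+\alpha,\qquad\langle a^2I_{F,G}\rangle\to\beta.$$

**Proof:** By (3), both $\ln M$ and $\ln B$ equal $(1+\alpha+o(1))\ln w$. The first two limits follow from (1) and (2).

For the third, set $\Lambda(w)=M(w)^{-1}\int_0^wF\ln G\,dt$. Then $\dot\Lambda=a(\ln G-\Lambda)=a^2I_{F,G}$. Moreover,
$$\Lambda(w)=\frac{\beta+o(1)}{M(w)}\int_0^wF(t)\ln t\,dt=(\beta+o(1))\Big(\ln w-\frac{B(w)}{M(w)}\Big).$$
Since $0<B/M\le1$, (1) applies. □

### 4.3. Cumulative Tail Entropy and Dimension

Fix $q>0$, and define
$$\lambda=\frac{1+\alpha}{\alpha},\qquad z=\frac{\mathrm{ncH}_q}{m_F\,m_{F^q}},\qquad\Delta_{\rm cH}=\frac{(a-\lambda z)^2}{z}.$$
If $F$ has dimension $\alpha$, then $z>0$, because $0<F_w(t)<1$ for small $t>0$.

**Theorem 1.** *If $F$ has dimension $\alpha$, then for every $q>0$,*
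$$\Big\langle\frac1{\mathrm{ncH}_q}\Big\rangle=\frac{(\alpha+1)(q\alpha+1)}{\alpha}+\langle\Delta_{\rm cH}\rangle+o(1).$$

**Proof:** For $q=1$ we have $z=a^2I_{F,F}$. For $q\neq1$ we have $z=(1/m_{F^q}-a)/(q-1)$, and $F^q$ has dimension $q\alpha$. In either case, Lemma 1 gives $\langle z\rangle\to\alpha$.

In either case we also have $1/m_{F^q}=a+(q-1)z$. Hence
$$\frac1{\mathrm{ncH}_q}=(q-1)a+\frac{a^2}{z}=(q-1+2\lambda)a-\lambda^2z+\Delta_{\rm cH}.$$
The average of the terms linear in $a$ and $z$ tends to $(q-1)(1+\alpha)+(1+\alpha)^2/\alpha$, which is the stated constant. □

### 4.4. Tail Entropy Power and Dimension

Let $\psi(v)=(v^q-qv)/(q-1)$, or $\psi(v)=v\ln v-v$ when $q=1$. This function is strictly convex on $[0,\infty)$. Put
$$D=\mathrm{ID}_F,\qquad Y=1/\mathrm{nHP}_q,\qquad Y_0=1/h_q(\alpha),\qquad v_0=\alpha/Y_0,$$
$$\chi(v)=\psi(v)-\psi(v_0)-\psi'(v_0)(v-v_0),\qquad\Delta_{\rm HP}=Y\chi(D/Y)\ge0.$$

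**Theorem 2.** *If $F$ has dimension $\alpha$, $q>0$ and $q\alpha-q+1>0$, then*
$$\Big\langle\frac1{\mathrm{nHP}_q}\Big\rangle\ge\frac1{h_q(\alpha)}+v_0^{-q}\langle\Delta_{\rm HP}\rangle+o(1).$$

**Proof:** For $q\ne1$ and $q=1$ respectively,
$$Y^{q-1}=\frac{w^{q-1}}{F^q}\int_0^w(F')^q\,dt,\qquad\ln Y=\ln\frac wF+\frac1F\int_0^wF'\ln F'\,dt.$$
Differentiating either expression gives
$$\dot Y/Y=1+Y\psi(D/Y).\tag{4}$$
Applied to $F(w)=w^\alpha$, this shows that $\psi(v_0)=-1/Y_0$. Since $\psi(v_0)-v_0\psi'(v_0)=-v_0^q$, we can rewrite (4) as
$$\dot Y/Y=\psi'(v_0)(D-\alpha)-v_0^q(Y-Y_0)+\Delta_{\rm HP}.$$
Now take scale averages. By (1), $\langle D\rangle\to\alpha$. Since $Y\ge1$, we have $\langle\dot Y/Y\rangle\le\ln Y(1)/\ln(1/\varepsilon)=o(1)$. The result follows. □

### 4.5. Tail Bregman KL Divergence and Dimension

**Theorem 3.** *If $F$ and $G$ have dimensions $\alpha$ and $\beta$, then*
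$$\liminf\,\langle d_{\rm nKL}/m_F^2\rangle\ge\frac{(\alpha-\beta)^2}{\beta+1}.$$

**Proof:** Let $\kappa=(1+\alpha)/(1+\beta)$. Since $a^2m_G\ge2\kappa a-\kappa^2/m_G$,
$$a^2d_{\rm nKL}\ge a^2I_{F,G}-a^2I_{F,F}-a+2\kappa a-\kappa^2/m_G.$$
By Lemma 1, the average of the right-hand side tends to
$$\beta-\alpha-(1+\alpha)+\frac{(1+\alpha)^2}{1+\beta}=\frac{(\alpha-\beta)^2}{1+\beta}.\qquad\square$$

## 5. Estimation

We regard each estimator as a functional of $F$ at radius $w$. Substituting an empirical distribution gives its sample version. For $0\le r\le w$, the scalar Bregman KL divergence satisfies
$$d_{\rm KL}(r,w)=r\ln\frac rw-r+w=\int_r^w\ln\frac wt\,dt=\int_r^w\frac{t-r}{t}\,dt\ge\frac{(w-r)^2}{2w}.\tag{5}$$
By Fubini's theorem, $B(w)=\int_{[0,w]}d_{\rm KL}(r,w)\,dF(r)$. The estimator of [2, §5.3] is therefore
$$\theta_{\rm KL}(w)=\sqrt{\frac{wF(w)}{B(w)}}-1=\sqrt{ac}-1\ge0.$$

**Table 2.** Limiting scale averages for distributions of dimension $\alpha$.

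| Estimator | Formula | Scale average |
|---|---|---|
| MLE | $F(w)\big/\int_0^wF(t)\,dt/t$ | $\alpha$ |
| MoM | $a-1$ | $\alpha$ |
| Bregman KL | $\sqrt{ac}-1$ | in $[\alpha/\sqrt2,\ \alpha]$, sharp |
| Cumulative entropy and $q$-entropy | root of $\frac{\theta}{(\theta+1)(q\theta+1)}=\mathrm{ncH}_q$ | no constant-factor guarantee |
| Entropy power | root of $h_1(\theta)=\mathrm{nHP}_1$ | no constant-factor guarantee |

The first row follows from (1) with $\Lambda=\ln\int_0^wF(t)\,dt/t$, and the second from Lemma 1. We now establish the others.

### 5.1. The Bregman KL Estimator Across Radii

Our main inequality does not require $F$ to have a dimension.

**Theorem 4.** *For every distance distribution $F$ and every $\varepsilon>0$,*
$$\frac1{\sqrt2}\ln\frac1{F(\varepsilon)}\ \le\ \int_\varepsilon^\infty\theta_{\rm KL}(w)\,\frac{dw}{w}\ \le\ \ln\frac{\varepsilon}{B(\varepsilon)}\ \le\ \ln\frac4{F(\varepsilon/e)}.$$

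**Proof:** For the upper bounds, observe that
$$\theta_{\rm KL}=\frac{a-1}2+\frac{c-1}2-\Delta_{\rm KL},\qquad\text{where }\ \Delta_{\rm KL}\triangleq\tfrac12(\sqrt a-\sqrt c)^2.\tag{6}$$
By (2), $a-1$ and $c-1$ are the derivatives of $\ln(M/w)$ and $\ln(B/w)$ with respect to $\ln w$. Since $B\le M\le w$, each has integral at most $\ln(\varepsilon/B(\varepsilon))$ over $[\varepsilon,\infty)$. The final inequality is (3).

For the lower bound, we insert the mass of $F$ in order of increasing distance, and show that each increment $dp$ raises the integral by at least $dp/(\sqrt2\,p)$. Let $Q(p)=\inf\{t:F(t)\ge p\}$, so that $Q(p)\le w$ if and only if $p\le F(w)$. For $0<p\le F(w)$, define
$$P(p,w)=\int_0^w\min\{F(t),p\}\ln\frac wt\,dt=\int_0^pd_{\rm KL}(Q(u),w)\,du,\qquad\Phi(p,w)=\sqrt{\frac{pw}{P(p,w)}}.$$
Then $\Phi\ge1$ and $\Phi(F(w),w)=1+\theta_{\rm KL}(w)$.

Splitting the first integral at $r=Q(p)$ gives $P=L+R$, where
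$$L=\int_0^rF(t)\ln\frac wt\,dt,\qquad R=p\,d_{\rm KL}(r,w).$$
For almost every $p$ we have $p\,\partial_pP=R$, and hence
$$p\,\partial_p\Phi=J(p,w)\triangleq\frac{\sqrt{pw}\;L}{2P^{3/2}}\ge0.$$
It follows that $\theta_{\rm KL}(w)\ge\int_{F(\varepsilon)}^{F(w)}J(p,w)\,dp/p$ for $w\ge\varepsilon$. By Tonelli's theorem,
$$\int_\varepsilon^\infty\theta_{\rm KL}\,\frac{dw}{w}\ \ge\ \int_{F(\varepsilon)}^1\Big(\int_{Q(p)}^\infty J(p,w)\,\frac{dw}{w}\Big)\frac{dp}{p}.\tag{7}$$

Fix $p\in(F(\varepsilon),1)$, so that $\varepsilon<r<\infty$, and let $w$ range over $(r,\infty)$. We have $\dot L\ge0$. By (5), we also have $\dot R=p(w-r)\le\sqrt{2pwR}$. Therefore
$$w\frac{\partial}{\partial w}\sqrt{\frac RP}=\frac{\dot RL-R\dot L}{2\sqrt R\,P^{3/2}}\le\sqrt2\,J(p,w).$$
At $w=r$ the ratio $R/P$ is $0$, since $L>0$. As $w\to\infty$ it tends to $1$, since $R$ grows linearly and $L$ logarithmically. The inner integral in (7) is thus at least $1/\sqrt2$. □

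**Corollary 1.** *Let $F$ be the empirical distribution of the distances from one of $N$ distinct points in a metric space to all $N$ points. Then*
$$\frac{\ln N}{\sqrt2}\le\int_0^\infty\theta_{\rm KL}(w)\,\frac{dw}{w}\le\ln N.$$

**Proof:** Take $\varepsilon$ below the smallest positive distance. Then $F(\varepsilon)=B(\varepsilon)/\varepsilon=1/N$, and $\theta_{\rm KL}=0$ on $(0,\varepsilon]$. □

**Corollary 2.** *If $F$ has dimension $\alpha$, then $\langle\theta_{\rm KL}\rangle=\alpha-\langle\Delta_{\rm KL}\rangle+o(1)$, and*
$$\frac\alpha{\sqrt2}\le\liminf\langle\theta_{\rm KL}\rangle\le\limsup\langle\theta_{\rm KL}\rangle\le\alpha.$$

**Proof:** The identity follows from (6) and Lemma 1. For the bounds, divide Theorem 4 by $\ln(1/\varepsilon)$. The same theorem shows that the integral over $[1,\infty)$ is finite, so that its contribution vanishes. □

### 5.2. The Bregman KL Estimator Across Neighborhood Masses

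Neighborhoods are often specified by the fraction $p$ of the data that they contain. The corresponding estimate is
$$\theta^\sharp(p)=\Phi(p,Q(p))-1=\sqrt{\frac{p\,Q(p)}{B(Q(p))}}-1.$$
For neighborhoods of prescribed mass, it is natural to average reciprocals, as MacKay and Ghahramani recommended for the MLE [15]. This changes the optimal constant.

**Theorem 5.** *Let $F$ have dimension $\alpha$, and define the harmonic mean $H_\delta$ by*
$$\frac1{H_\delta}=\frac1{\ln(1/\delta)}\int_\delta^{1/2}\frac{dp}{p\,\theta^\sharp(p)}.$$
*Then $\alpha/2\le\liminf_{\delta\to0}H_\delta\le\limsup_{\delta\to0}H_\delta\le\alpha$.*

**Proof:** We first convert the integral to a scale average. Note that $\ln Q(p)=(1/\alpha+o(1))\ln p$.

Consider the completed graph $\{(w,p):F(w-)\le p\le F(w)\}$ between $(Q(\delta),\delta)$ and $(Q(1/2),1/2)$. Parametrize it by $\ln w+\ln p$, so that both logarithms are Lipschitz and non-decreasing. On this curve, let
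$$b=\frac{B(w)}{wp}\in(0,1),\qquad\theta=b^{-1/2}-1.$$
Then $\theta=\theta^\sharp(p)$ except at countably many $p$, and $\theta=\theta_{\rm KL}(w)$ except at countably many $w$. From $d\ln b=(c-1)\,d\ln w-d\ln p$, we obtain
$$\frac{d\ln p}{\theta}=\frac{c-1}{\theta}\,d\ln w+2\,d\ln(1-\sqrt b).\tag{8}$$
At the lower endpoint, where $w=Q(\delta)$,
$$1-b=\frac1w\int_0^w\Big(1-\frac{F(t)}\delta\Big)\ln\frac wt\,dt\ge\frac{Q(\delta/2)}{2Q(\delta)}=\delta^{o(1)}.$$
The last term of (8) therefore integrates to $o(\ln(1/\delta))$. Taking $\varepsilon=Q(\delta)$ gives
$$\frac1{H_\delta}=\Big(\frac1\alpha+o(1)\Big)\Big\langle\frac{c-1}{\theta_{\rm KL}}\Big\rangle+o(1).$$
It remains to show that this scale average lies between $1-o(1)$ and $2$.

For the upper bound, fix $w$, and take $\theta=\theta_{\rm KL}(w)$ and $b=(1+\theta)^{-2}$. Since $1+\theta\ln u\le u^\theta$ and $0\le F_w\le1$,
$$m_F-\theta b=\int_0^1F_w(wu)(1+\theta\ln u)\,du\le\frac1{1+\theta}.$$
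Dividing by $b$ and using $c=m_F/b$ gives $c-1\le2\theta$.

For the lower bound, note that $M-B=\int_{[0,w]}t\ln(w/t)\,dF(t)>0$, so $c>1$. By (6) and (2),
$$\frac{c-1}{\theta_{\rm KL}}\ge2-\frac{\theta_{\rm KL}}{c-1}\ge1-\frac{a-c}{2(c-1)}=1-\frac{\dot\Lambda}{2},\qquad\text{where }\ \Lambda=\ln\Big(1-\frac1c\Big)=\ln\frac{M-B}{M}.$$
With $p=F(w/e)$, we have
$$w^{1+\alpha+o(1)}=M\ge M-B\ge\int_0^pQ(u)\,du\ge\frac p2\,Q(p/2)=w^{1+\alpha+o(1)}.$$
Thus $\Lambda=o(\ln w)$, and $\langle\dot\Lambda\rangle\to0$ by (1). □

### 5.3. Extremal Distributions

Power laws attain the upper bounds in Corollary 2 and Theorem 5. The lower bounds are approached by hierarchies of equidistant clusters.

Fix $\alpha>0$ and an integer $K\ge2$, and put $\rho=K^{-1/\alpha}$. Equip $\{1,\dots,K\}^{\mathbb N}$ with the uniform product measure. Let two sequences be at distance $\rho^j$ if their longest common prefix has length $j$. Every query then has the distance distribution
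$$F(w)=K^{-j}\quad(\rho^j\le w<\rho^{j-1},\ j\ge1),\qquad F(w)=1\quad(w\ge1),\tag{9}$$
which has dimension $\alpha$.

**Theorem 6.** *For the distributions (9),*
$$\lim_{K\to\infty}\lim_{\varepsilon\to0}\langle\theta_{\rm KL}\rangle=\frac\alpha{\sqrt2},\qquad\lim_{K\to\infty}\lim_{\delta\to0}H_\delta=\frac\alpha2.$$

**Proof:** Since $\theta_{\rm KL}(\rho w)=\theta_{\rm KL}(w)$ for $w<1/\rho$,
$$\lim_{\varepsilon\to0}\langle\theta_{\rm KL}\rangle=\frac\alpha{\ln K}\int_1^{1/\rho}\theta_{\rm KL}\,\frac{dw}{w}.$$
For large $K$, (3) gives $B(1)\ge1/(4K)$. Hence $B(w)\ge d_{\rm KL}(1,w)+1/(4K)$ for $w\ge1$. By (5),
$$\int_1^2\theta_{\rm KL}\,\frac{dw}w\le\int_1^2\frac{\sqrt2\,dw}{\sqrt{(w-1)^2+1/(2K)}}=\frac{\ln K}{\sqrt2}+O(1).$$
For $w\ge2$, we have $\theta_{\rm KL}\le\sqrt{w/d_{\rm KL}(1,w)}-1=O(w^{-1}\ln w)$, uniformly in $K$. This range contributes $O(1)$. Together with Corollary 2, this proves the first limit.

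Similarly, $\theta^\sharp(p/K)=\theta^\sharp(p)$. For $1/K<p<1$, we have $Q(p)=1$ and $b=b_0/(Kp)$, where
$$1>b_0=KB(1)\ge d_{\rm KL}(\rho,1)=1-\rho\,(1+\ln(1/\rho)).$$
By (8),
$$\int_{1/K}^1\frac{dp}{p\,\theta^\sharp(p)}=2\ln\frac{1-\sqrt{b_0/K}}{1-\sqrt{b_0}}\ge\frac2\alpha\ln K-O(\ln\ln K).$$
Dividing by the period $\ln K$ and applying Theorem 5 proves the second limit. □

The entropy-based estimators each solve an equation with two roots. For the cumulative entropies, the rule of [2] selects the larger root when the mean neighbor distance is at least $w/2$, that is, when $m_F\le1/2$.

**Theorem 7.** *Fix $\alpha,q>0$. Among distributions of dimension $\alpha$, the limiting scale average of the cumulative $q$-entropy estimator can be arbitrarily large. The two roots of the entropy power equation can be made arbitrarily small and arbitrarily large, respectively, at all $w\le1$ simultaneously.*

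**Proof:** For (9), $F_w$ takes values in $[0,1/K]\cup\{1\}$. Thus $\mathrm{ncH}_q\le K^{-\kappa}$ for large $K$, where $\kappa=\min\{q,1\}/2$. The roots have product $1/q$ and sum $(1/\mathrm{ncH}_q-q-1)/q$. For large $K$, both are therefore positive, and the larger is at least $K^\kappa/(3q)$.

On $[1,3/2]$ we have $m_F\le1/3+1/K\le1/2$, so the larger root is selected. By periodicity, the limiting scale average is at least a constant multiple of $K^\kappa/\ln K$.

For the entropy power, fix $K$, and spread each atom at $\rho^j$ uniformly over $[(1-\xi)\rho^j,\rho^j]$, where $\xi>0$ is small. The dimension is unchanged, and the entropy is finite. Within $[0,w]$, the density vanishes outside a set of length at most $\xi w/((1-\xi)(1-\rho))$. Jensen's inequality gives $\mathrm{nHP}_1=O(\xi)$ uniformly in $w$. As $\xi\to0$, the roots tend uniformly to $0$ and $\infty$. □

## 6. Rigidity

We now show that a small average defect $\Delta_{\rm cH}$, $\Delta_{\rm HP}$ or $\Delta_{\rm KL}$ constrains the shape of $F$.

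### 6.1. Near-Equality and Power Laws

**Definition 4 (Regular Scale).** *Given $\alpha$ and $0<\eta<1$, a radius $w$ is $\eta$-regular for $F$ if $F(w)>0$ and*
$$e^{-\eta}t^\alpha\le F(tw)/F(w)\le e^{\eta}t^\alpha\qquad\text{for all }t\in[\eta,1/\eta].$$
*We write $\iota_\eta$ for the indicator function of the radii that are not $\eta$-regular.*

For the Bregman estimator, we use the additional condition
$$0<\limsup_{w\to0}\frac{F(w)}{w^\alpha}<A\,\liminf_{w\to0}\frac{F(w)}{w^\alpha}<\infty\tag{10}$$
for a constant $A$.

**Lemma 2.** *Let $F$ have dimension $\alpha$. Let $\Delta$ be $\Delta_{\rm cH}$, or $\Delta_{\rm HP}$ under the assumptions of Theorem 2, or $\Delta_{\rm KL}$ under (10). For each $\eta\in(0,1)$, there is a constant $C$, depending only on $\alpha$, $\eta$ and $q$ or $A$, such that*
$$\langle\iota_\eta\rangle\le\eta/2+C\langle\Delta\rangle+o(1).$$

**Proof:** Take $w_0=1$ in the entropy cases. In the KL case, choose $w_0\le1$ so that any two values of $F(w)/w^\alpha$ on $(0,w_0]$ have ratio at most $A$. For integers $l\ge1$, put
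$$g_l(w)=\ln\frac{F(e^lw)}{F(e^{-l}w)},\qquad C_l=\frac{2^{l+2}l\alpha}{\eta}.$$
Applying (1) to $\Lambda(w)=\int_{e^{-l}w}^{e^lw}\ln F(t)\,dt/t$ gives $\langle g_l\rangle\to2l\alpha$.

We claim that there is an integer $j$, depending only on the listed parameters, such that $w\le e^{-j}w_0$ is $\eta$-regular whenever
$$g_l(w)\le C_l\quad(1\le l\le j),\qquad\int_{e^{-j}w}^{e^jw}\Delta(t)\,\frac{dt}{t}\le\frac1j.\tag{11}$$
The lemma follows from this claim, with $C=2j^2$. Indeed, by Markov's inequality, the first condition fails on a proportion at most $\eta/2+o(1)$ of the scales. By Markov's inequality and Fubini's theorem on $[e^j\varepsilon,e^{-j}w_0]$, the second fails on a proportion at most $2j^2\langle\Delta\rangle+o(1)$.

Suppose that the claim is false. For each $j$, rescale a counterexample to obtain a function $F_j$ with $F_j(1)=1$, for which the radius $1$ satisfies (11) but is not $\eta$-regular. The defects are unaffected by rescaling, so $\Delta_j\to0$ in $L^1_{\rm loc}(0,\infty)$.

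By Helly's theorem, we may pass to a subsequence on which $F_j$ converges pointwise to a finite, positive, non-decreasing function $F_\infty$ on $(0,\infty)$. We may also assume that $\Delta_j\to0$ almost everywhere. It suffices to prove that $F_\infty(t)=t^\alpha$. Monotonicity then makes the convergence locally uniform, which contradicts irregularity.

*Bregman KL estimator.* By dominated convergence, $F_\infty$ satisfies $a=c$ almost everywhere. By (2), $c$ is constant, so $B$ and hence $F_\infty$ are power functions. Since $F_\infty(t)/t^\alpha\in[1/A,A]$, the exponent of $F_\infty$ is $\alpha$.

*Cumulative entropy.* By dominated convergence, $F_\infty$ satisfies $a=\lambda z$ almost everywhere. For $q\ne1$ and $q=1$ respectively, let
$$\Lambda=\frac1{q-1}\ln\frac{\int_0^wF_\infty^q\,dt}{M},\qquad\Lambda=\frac1M\int_0^wF_\infty\ln F_\infty\,dt.$$
In both cases, $\dot\Lambda=z=\dot M/(\lambda M)$. The difference $\ln F_\infty-\Lambda$ equals $\ln(1+(q-1)z/a)/(q-1)$ or $z/a$, respectively, and is thus constant almost everywhere.

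It follows that $M'=F_\infty$ is a constant multiple of $M^{1/\lambda}$. Therefore $M^{1-1/\lambda}=M^{1/(1+\alpha)}$ is affine on $(0,\infty)$. It vanishes at zero, so $F_\infty(t)=t^\alpha$.

*Entropy power.* By strict convexity, for each $\kappa>0$ there is $C'_\kappa$ with $|v-v_0|\le\kappa+C'_\kappa\chi(v)$ for all $v\ge0$. Consequently,
$$|D_j-v_0Y_j|\le\kappa Y_j+C'_\kappa\Delta_j.$$
By (11), $D_j$ is bounded in $L^1_{\rm loc}$. Taking $\kappa=v_0/2$ shows that $Y_j$ is too. As $\kappa$ is arbitrary, $D_j-v_0Y_j\to0$ in $L^1_{\rm loc}$.

By (4), the functions $S_j=1/Y_j\in(0,1]$ satisfy
$$\dot S_j=1/Y_0-S_j-S_jE_j,\qquad\text{where }\ E_j=\psi'(v_0)(D_j-v_0Y_j)+\Delta_j\to0\ \text{ in }L^1_{\rm loc}.$$
For $0<u<w$ and large $j$, this gives
$$|S_j(w)-1/Y_0|\le\frac uw+\int_u^w|E_j(t)|\,\frac{dt}t.$$
Letting $j\to\infty$ and then $u\to0$ shows that $Y_j\to Y_0$ locally uniformly. Hence $D_j\to v_0Y_0=\alpha$ in $L^1_{\rm loc}$, and $F_\infty(t)=t^\alpha$. □

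**Corollary 3.** *If $\langle1/\mathrm{ncH}_q\rangle$ or $\langle1/\mathrm{nHP}_q\rangle$ converges to its lower bound in Table 1, then $\langle\iota_\eta\rangle\to0$ for every $\eta$.*

**Proof:** Theorem 1 or Theorem 2 gives $\langle\Delta\rangle\to0$. For $\eta'<\eta$ we have $\iota_\eta\le\iota_{\eta'}$. Apply Lemma 2 with $\eta'$, and let $\eta'\to0$. □

### 6.2. A Gap for Non-Integer Dimensions

We use Marstrand's theorem [16, Theorem 14.10]: if $\alpha>0$, $\nu$ is a Radon measure on $\mathbb R^n$, and $\lim_{r\to0}\nu(\mathbb B(y,r))/r^\alpha$ exists in $(0,\infty)$ on a set of positive $\nu$-measure, then $\alpha$ is an integer. Regularity *at* $x$ will mean regularity for $F_x$.

**Lemma 3.** *For every $n$ and non-integer $\alpha>0$, there is $\eta>0$ such that every Borel probability measure $\mu$ on $\mathbb R^n$ satisfies $\liminf\langle\iota_\eta\rangle\ge\eta$ at $\mu$-almost every point.*

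**Proof:** We first show that all sufficiently small $\eta_0>0$ have the following property, for every $\mu$.

$(*)$ If $w$ is $\eta_0$-regular at $x$, then it fails to be $\eta_0$-regular on a subset of $\mathbb B(x,w)$ of measure at least $\eta_0F_x(w)$.

Otherwise, take counterexamples with $\eta_0\to0$. Rescale them to measures $\mu_j$ with $x=0$, $w=1$ and $\mu_j(\mathbb B(0,1))=1$. A subsequence converges vaguely to a measure $\nu$ with $\nu(\mathbb B(0,r))=r^\alpha$ for all $r>0$.

Let $y\in\operatorname{supp}\nu$ with $|y|<1$. The irregular points of the unit ball have $\mu_j$-measure tending to zero, so there are regular points $y_j\to y$. For each fixed $r$, we have $\mu_j(\mathbb B(y_j,r))=(1+o(1))\kappa_jr^\alpha$, where $\kappa_j=\mu_j(\mathbb B(y_j,1))$. The inclusions
$$\mathbb B(0,r-1)\subset\mathbb B(y_j,r)\subset\mathbb B(0,r+1),$$
with $r$ arbitrarily large, force $\kappa_j\to1$. Thus $\nu(\mathbb B(y,r))=r^\alpha$ for all such $y$ and all $r$. This contradicts Marstrand's theorem, and proves $(*)$.

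Fix such an $\eta_0\le1/(8n^{3/2})$. If $|y-y'|\le\eta w$ and $t>\eta$, then $F_{y'}((t-\eta)w)\le F_y(tw)\le F_{y'}((t+\eta)w)$. We can therefore choose $\eta$ small enough for the following to hold.

$(**)$ If some radius in $[w,2w]$ is $\eta$-regular at $y'$, and $|y-y'|\le\eta w$, then $w$ is $\eta_0$-regular at $y$.

Let $w_k=2^{-k}$, and let $\mathcal D_k$ be nested dyadic partitions into cubes of side $8nw_k$. Write $\mathcal D_k(x)$ for the cube containing $x$. By Borel's normal number theorem and Fubini's theorem, the grid can be translated so that, for $\mu$-almost every $x$, the inclusion $\mathbb B(x,w_k)\subset\mathcal D_k(x)$ fails for a set of $k$ of upper density at most $1/4$.

Let $U_k$ be the set of points at which some radius in $[w_k,2w_k]$ is $\eta$-regular. Choose $l$ so that the cubes of $\mathcal D_{k+l}$ have diameter at most $\eta w_k$. Let $Z_k$ be the indicator function of the union of those cubes of $\mathcal D_{k+l}$ that do not meet $U_k$.

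Suppose that $x\in U_k$ and $\mathbb B(x,w_k)\subset\mathcal D_k(x)$. By $(**)$, $w_k$ is $\eta_0$-regular at $x$, and $Z_k=1$ wherever $w_k$ is not $\eta_0$-regular. Regularity at $x$ also gives $\mu(\mathcal D_k(x))\le e(8n^{3/2})^\alpha F_x(w_k)$. Hence, by $(*)$,
$$\mathbb E_\mu[Z_k\mid\mathcal D_k](x)\ge\kappa\triangleq\frac{\eta_0}{e(8n^{3/2})^\alpha}.$$

Along each residue class of $k$ modulo $l$, the variables $Z_k-\mathbb E_\mu[Z_k\mid\mathcal D_k]$ are bounded martingale differences. Their averages therefore tend to zero almost everywhere. Let $u_N$ be the proportion of indices $1\le k\le N$ with $x\in U_k$. For almost every $x$,
$$1-u_N\ge\frac1N\sum_{k=1}^NZ_k(x)\ge\kappa\Big(u_N-\frac14\Big)-o(1).$$
It follows that $\liminf\langle\iota_\eta\rangle\ge\liminf(1-u_N)\ge3\kappa/(4+4\kappa)$. Decreasing $\eta$ if necessary completes the proof. □

**Theorem 8.** *Let $\alpha>0$ be a non-integer, and let $\mu$ be a Borel probability measure on $\mathbb R^n$. Given $q>0$ and $A>1$, there are positive constants $\gamma=\gamma(n,\alpha,q)$ and $\gamma'=\gamma'(n,\alpha,A)$ such that the following hold at $\mu$-almost every $x$ for which $F_x$ has dimension $\alpha$.*

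1. $\liminf\langle1/\mathrm{ncH}_q\rangle\ge(\alpha+1)(q\alpha+1)/\alpha+\gamma$.
2. *Under the assumptions of Theorem 2, $\liminf\langle1/\mathrm{nHP}_q\rangle\ge1/h_q(\alpha)+\gamma$.*
3. *If $F_x$ satisfies (10), then $\limsup\langle\theta_{\rm KL}\rangle\le\alpha-\gamma'$.*

**Proof:** Take $\eta$ from Lemma 3. Lemma 2 gives $\liminf\langle\Delta\rangle\ge\eta/(2C)$ for each of the three defects. Apply Theorem 1, Theorem 2 and Corollary 2, respectively. □

For example, the natural measures on the middle-thirds Cantor set and the Sierpiński triangle satisfy (10) at every point of their supports. At almost every query, the scale averages of the MLE and MoM converge to the dimension, while that of the Bregman KL estimator stays a fixed amount below it.

## 7. Conclusion

Estimators that share the same limit under the LID model can have different scale averages outside it. The Bregman KL estimator errs only downward, by a sharp factor of at most $\sqrt2$ across radii and $2$ across neighborhood masses. The entropy-based estimators have no such guarantee. The entropy formulas from which they are derived remain valid as maximum principles, and the shortfall from the maximum controls how often the distribution departs from a power law.

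Apart from the deterministic Corollary 1, our results concern the underlying distribution, and do not address sampling error at a fixed number of neighbors. The constants in Theorem 8 are obtained by compactness, and their dependence on the ambient dimension remains to be determined.
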